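\documentclass[reprint,aps,amsmath,amssymb]{revtex4-1}

\begin{document}

\title{Circulations of bounded affinity accelerate relaxation at most polylogarithmically}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adding a circulation to a reversible Markov process never decreases its spectral gap, defined by the real part of the second eigenvalue. We ask by what factor the gap can grow when the driving force is finite. For an irreducible process on $N$ states whose stationary flux is the sum of a symmetric part and rings of affinity at most $F$, we prove that the factor is at most $C(F)(\ln N)^{1+\alpha(F)}$, where $\alpha(F)\to0$ as $F\to0$. Without a restriction on the force, the factor is known to reach a power of $N$. A power of $\ln N$ is unavoidable: for every $0<F\le1$ we construct arbitrarily large processes in this class with a factor of at least $\frac13(\ln N)^{F/520}$. The optimal exponent remains open. A weaker upper bound, which also depends on the spread of the rates, holds for one-way cycles of bounded length, as in the Suwa-Todo method with random choice of sites.
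\end{abstract}

\maketitle

A Markov chain Monte Carlo (MCMC) method must preserve its target distribution, but it need not obey the detailed balance condition (DBC). Several algorithms use this freedom to converge faster~\cite{DHN,SuwaTodo,Turitsyn}. Ichiki and Ohzeki~\cite{IO} isolated the effect by comparing a generator $W$ with its symmetric part $S$, and showed that the second eigenvalues satisfy ${\rm Re}\,\lambda_2^W\le\lambda_2^S$. They observed that the trace of $S$ leaves room for a shift of order unity even in a large system, and they anticipated a thermodynamic inequality between the two processes. In their example, however, DBC is broken only inside blocks of two spins, by a force that does not grow with the system. This raises the question of how much acceleration such a force can produce.

For general chains the acceleration can be very large. Mehta and Schulman~\cite{MS} constructed chains on $N$ states in which the ratio of the two gaps is at least of order $\sqrt N$, and their general comparison of the gaps loses a factor of at least $N^2$. They pointed out that only a loss polynomial in $\ln N$ would make ${\rm Re}\,\lambda_2^W$ a usable measure of convergence in MCMC, where $N$ is exponential in the number of spins.

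Thermodynamic restrictions have been studied from other directions. Kolchinsky, Ohga, and Ito~\cite{KOI} bounded the difference of the two gaps by the entropy production and a kinetic constant. For local dynamics this constant typically grows in proportion to $N$ or faster. Cycle affinities are known to restrict the location of complex eigenvalues~\cite{OIK,KOI2}. Correlation times and singular-value gaps are also well understood~\cite{Maekawa,Chatterjee}, and short cycles give a sector condition under which these change only by a bounded factor~\cite{Varadhan,Mathieu}. As we shall see, no such bounded factor exists for the eigenvalue gap. In this paper we show that, at bounded affinity, the largest possible ratio of the gaps lies between two positive powers of $\ln N$.

We consider an irreducible Markov process on $N\ge2$ states, with rate $q_{yx}$ from $x$ to $y$ and stationary distribution $\pi$. The flux $J_{xy}=q_{yx}\pi_x$, $x\ne y$, obeys the balance condition (BC) $\sum_yJ_{xy}=\sum_yJ_{yx}$. A density $h$ relative to $\pi$ evolves under
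\begin{equation}
(Wh)_y=\frac1{\pi_y}\sum_xJ_{xy}(h_x-h_y).\label{eq:W}
\end{equation}
With the inner product $\langle u,v\rangle=\sum_x\pi_xu_xv_x$, this operator is unitarily equivalent to the matrix $W$ of Ref.~\cite{IO}. Its adjoint $W^*$ is obtained by transposing $J$. We write $W=S+\Gamma$ with $S=(W+W^*)/2$, order eigenvalues by decreasing real part, and define the acceleration factor
\begin{equation}
\mathcal R={\rm Re}\,\lambda_2^W/\lambda_2^S\ \ge1 .
\end{equation}
We do not assume that $W$ is diagonalizable.

A \emph{ring} is a flux on a cycle of distinct states, with value $a_i$ from the $i$th state to the next and $b_i>0$ in the opposite direction, such that the current $j=a_i-b_i>0$ is independent of $i$. Its affinity is $\sum_if_i$, where $f_i=\ln(a_i/b_i)$. We say that $W$ has \emph{force at most $F$} if $J$ is the sum of a nonnegative symmetric flux and finitely many rings of affinity at most $F$. The rings may overlap, and their number, lengths, and rates are arbitrary.

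This condition holds if all cycle affinities~\cite{Schnakenberg} of the transition network are at most $F$. To see this, decompose the net current into cycles that follow its direction. Give a cycle of current $j$ the fraction $j/(J_{xy}-J_{yx})$ of both fluxes on each of its edges. The resulting ring has the affinity of that cycle, and the remaining flux is symmetric. The condition is also preserved when generators with the same $\pi$ are added. It therefore holds for any sum of $\pi$-preserving block updates whose affinities within each block are at most $F$, even if long cycles of the whole network have large affinity. In particular, it holds for the two-spin algorithm of Ref.~\cite{IO}, with $F$ independent of the number of spins, when the parameters are fixed and all rates within a block are positive.

Our main result is that \emph{if $W$ has force at most $F>0$, then}
\begin{equation}
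\mathcal R\le\frac32\Big(1+\frac F4\Big)^2(6\ln N)^{1+\alpha},\label{eq:main}
\end{equation}
\emph{where}
\begin{equation}
\alpha=\frac{\ln2}{\ln[K/(K-1)]},\qquad K=(1+F)(1+2F).\label{eq:K}
\end{equation}
Here $\alpha\le K\ln2$, and $\alpha\to0$ as $F\to0$. In the opposite direction, \emph{for every $0<F\le1$ there are processes with force at most $F$ and arbitrarily large $N$ such that}
\begin{equation}
\mathcal R\ge\tfrac13(\ln N)^{F/520}.\label{eq:lower}
\end{equation}

The upper bound is proved in two steps. Let $H(t)={\rm tr}(e^{tW^*}e^{tW})$. Its logarithm is the R\'enyi divergence of order two between the stationary joint law at times $0$ and $t$ and the product $\pi\times\pi$, so it measures the memory of the initial state. Proposition (I) states that, for force at most $F$ and all $t>0$,
\begin{equation}
H(2t)^K\le H(t)^{K-1}\,{\rm tr}\,e^{4tW}.\label{eq:I}
\end{equation}
Weyl's inequality gives ${\rm tr}\,e^{4tW}\le H(2t)$, and Eq.~(\ref{eq:I}) is a converse to it that does not involve $N$. Proposition (II) states that, under the same assumption, there is a time
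\begin{equation}
T\le\frac{(6\ln N)^{1+\alpha}}{3|{\rm Re}\,\lambda_2^W|}\label{eq:II}
\end{equation}
at which $e^{TW}$ has norm at most $2/3$ on functions of mean zero. A sector inequality then yields Eq.~(\ref{eq:main}). Afterwards we treat one-way cycles and construct the example.

We begin with two facts about rings. Let
\[
D(u)=-\langle u,Su\rangle=\tfrac12\sum_{x,y}J_{xy}(u_x-u_y)^2,
\]
let $D_\circ(u)$ be the contribution of one ring, and let $V(u)=\sum_i|u_i-u_{i+1}|$ along that ring. The logarithmic mean $j/f_i$ of $a_i$ and $b_i$ is at most $(a_i+b_i)/2$. The Cauchy-Schwarz inequality with weights $f_i$ therefore gives
\begin{equation}
jV(u)^2\le FD_\circ(u).\label{eq:V}
\end{equation}
The ring contributes $\frac j2\sum_i(u_i+u_{i+1}-2c)(v_i-v_{i+1})$ to $\langle u,\Gamma v\rangle$, for any constant $c$. The range of $u$ on the ring has length at most $V(u)/2$. Taking its midpoint as $c$ bounds the contribution by $jV(u)V(v)/4$ in absolute value. Summing over rings, we find
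\begin{equation}
|\langle u,\Gamma v\rangle|\le\frac F4\sqrt{D(u)D(v)}.\label{eq:sector}
\end{equation}
Sector inequalities of this type are known~\cite{Varadhan,Mathieu,OIK}.

Proposition (I) rests on the following nonlinear lemma. \emph{Let $W$ have force at most $F$. Let $r$ be a positive function, $w$ a real function, and $\xi_{xy}=-\xi_{yx}$. Put $s=\sqrt{r_xr_y}$, $\omega=w_x-w_y$, and $\psi(\xi)=\xi e^\xi-e^\xi+1$. Then}
\begin{align}
&\sum_{x,y}J_{xy}\,s\,[\omega e^{\xi}+e^{\omega}-1+K\psi(\xi)]\nonumber\\
&\hspace{32mm}\ge-(K-1)D(\sqrt r).\label{eq:lemma}
\end{align}

Both sides are linear in $J$, so we may treat each ring and each symmetric edge separately. Consider an edge with fluxes $a\ge b>0$, and set
\[
\varphi(\omega)=e^\omega-1-\omega,\qquad G(\omega)=a\varphi(\omega)+b\varphi(-\omega).
\]
Its two directions contribute to the left side of Eq.~(\ref{eq:lemma}) the amount
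\[
s\,\{G(\omega)+2j\omega+\omega G'(\xi)+K[\xi G'(\xi)-G(\xi)]\},
\]
where $j=a-b$. By convexity, $G(-\omega/K)\ge G(\xi)-G'(\xi)(\omega/K+\xi)$. The contribution is thus at least
\begin{equation}
s\,[G(\omega)-KG(-\omega/K)+2j\omega].\label{eq:edge}
\end{equation}
For a symmetric edge this is nonnegative, since $G$ is then even and convex with $G(0)=0$.

For an edge of a ring, put $f=\ln(a/b)$ and $\kappa=1+2f\le K$. We claim that
\begin{equation}
G(\omega)\ge\frac{j\omega^2}{f},\qquad KG(-\omega/K)\le\frac{\kappa}{K}G(\omega).\label{eq:G}
\end{equation}
The first inequality is the parabolic bound behind the thermodynamic uncertainty relation~\cite{Pietzonka,Gingrich}. It follows from $j=2\sqrt{ab}\sinh(f/2)$, the identity
\[
G(\omega)=2\sqrt{ab}\,[\cosh(\omega+f/2)-\cosh(f/2)]-j\omega,
\]
and the tangent bound for the convex function $\cosh\sqrt{\,\cdot\,}$ at $f^2/4$.

For the second, note that the Taylor series of $G$ starts at order two and has nonnegative coefficients. If $\omega\ge0$, this gives $G(-\omega/K)\le G(\omega)/K^2$, which suffices. If $\omega=-\eta<0$, it gives $KG(\eta/K)\le(\kappa^2/K)G(\eta/\kappa)$, so we need $\kappa G(\eta/\kappa)\le G(-\eta)$. Compare the derivatives in $\eta$ and use $1-e^{-\eta/\kappa}\le1-e^{-\eta}$. It is then enough to show
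\[
\Delta_\kappa\le e^{-(\kappa-1)/2}\Delta_1,\qquad \Delta_\kappa=e^{\eta/\kappa}+e^{-\eta}-2,
\]
where $\Delta_1\ge0$. There are three cases. If $\kappa\le3$, convexity gives $\Delta_\kappa\le\Delta_1/\kappa$, and $\ln\kappa\ge(\kappa-1)/2$. If $\eta\ge\kappa/2$, we use $\Delta_\kappa\le e^{-\eta(\kappa-1)/\kappa}\Delta_1$, which holds because $2-e^{-\eta}>0$. In the remaining case, $\zeta=\eta/\kappa<1/2$ and $\Delta_\kappa\le e^\zeta+e^{-3\zeta}-2$. This convex function is nonpositive at $\zeta=0$ and $\zeta=1/2$, so $\Delta_\kappa\le0$. This proves Eq.~(\ref{eq:G}).

Since $\kappa/K\le1/(1+F)$, Eqs.~(\ref{eq:edge}) and (\ref{eq:G}) bound the contribution of a whole ring from below by
\[
j\sum_i\Big[\frac{F}{1+F}\frac{s_i\omega_i^2}{f_i}+2(s_i-c)\omega_i\Big].
\]
Here $c$ is the minimum of $r$ on the ring, which we may insert because $\sum_i\omega_i=0$. We have
\begin{equation}
(s_i-c)^2/s_i\le4(\sqrt{s_i}-\sqrt c)^2\le V(\sqrt r)^2.\label{eq:osc}
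\end{equation}
Minimizing over each $\omega_i$ and using $\sum_if_i\le F$ and Eq.~(\ref{eq:V}), we obtain the lower bound
\[
-(1+F)jV(\sqrt r)^2\ge-F(1+F)D_\circ(\sqrt r).
\]
As $F(1+F)\le K-1$, the lemma follows.

We now prove proposition (I). The trace measures the overlap of the propagator with its own transpose, and we show that both overlap with one symmetric kernel. Following the logarithm of a heat kernel in time goes back to Nash~\cite{Nash}, and the weight that we use is a Schr\"odinger interpolation~\cite{Leonard}.

Let $p_t(z,\cdot)=e^{tW}\delta_z/\pi_z$ and $\bar p(z,\cdot)=e^{tW^*}p_t(z,\cdot)$. Both kernels are strictly positive, and $\bar p$ is symmetric. Write $\mathbb E$ for the average of a kernel over $\pi\times\pi$. Then
\[
H(t)=\mathbb E\,p_t^2,\qquad{\rm tr}\,e^{4tW}=\mathbb E\,[p_{2t}(z,x)p_{2t}(x,z)].
\]
With $X=e^{tW}$, the Cauchy-Schwarz inequality gives
\begin{equation}
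Y\equiv\mathbb E\,\bar p^{\,2}={\rm tr}(X^*X)^2\ge{\rm tr}(X^*XXX^*)=H(2t).\label{eq:Y}
\end{equation}
For $0\le\tau\le t$ define
\[
h=e^{\tau W}p_t,\quad u=e^{\tau W^*}p_t,\quad v=e^{(t-\tau)W}\bar p,\quad r=uv,
\]
where the operators act on the second variable. The mass $\mathbb E\,r$ is independent of $\tau$ and equals $Y$. We compare
\[
\Phi(\tau)=\mathbb E\,[r\ln(h^2/r)],\qquad\Psi(\tau)=\mathbb E\,[r\ln(u/v)].
\]

Fix $z$. Equation~(\ref{eq:W}) and BC give, for any function $\phi$,
\begin{equation}
\sum_x\pi_x\phi_x\,\partial_\tau r_x=\sum_{x,y}J_{xy}u_yv_x(\phi_x-\phi_y).\label{eq:flow}
\end{equation}
Set $w=\ln(h/\sqrt r)$ and $\xi_{xy}=\frac12\ln[u_yv_x/(u_xv_y)]$. In the notation of the lemma, $u_yv_x=se^{\xi}$ and $r_yh_x/h_y=se^{\omega}$. By Eq.~(\ref{eq:flow}), the contribution of this $z$ to $\Phi'$ is
\begin{align*}
&2\sum J_{xy}\,[s\omega e^\xi+se^\omega-r_y]\\
&\qquad=2\sum J_{xy}\,s\,[\omega e^\xi+e^\omega-1]-2D(\sqrt r),
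\end{align*}
and its contribution to $\Psi'$ is
\begin{align*}
&\sum J_{xy}\,[-2s\xi e^\xi+2se^\xi-r_x-r_y]\\
&\qquad=-2\sum J_{xy}\,s\,\psi(\xi)-2D(\sqrt r).
\end{align*}
The lemma therefore gives $\Phi'\ge K\Psi'$. We have $u=v$ at $\tau=t$ and $h=u$ at $\tau=0$, so $\Psi(t)=0$ and $\Phi(0)=\Psi(0)$. Integration yields
\begin{equation}
\Phi(t)\ge-(K-1)\Psi(0).\label{eq:int}
\end{equation}
By Jensen's inequality for the weight $r/Y$,
\[
\Psi(0)=\mathbb E\,[r\ln(p_t^2/r)]\big|_{\tau=0}\le Y\ln[H(t)/Y].
\]
At $\tau=t$ the weight $r=\bar p^{\,2}$ is symmetric, so that
\[
\Phi(t)=\mathbb E\Big[\bar p^{\,2}\ln\frac{p_{2t}(z,x)p_{2t}(x,z)}{\bar p^{\,2}}\Big]\le Y\ln\frac{{\rm tr}\,e^{4tW}}{Y}.
\]
Inserting both bounds in Eq.~(\ref{eq:int}) gives $Y^K\le H(t)^{K-1}{\rm tr}\,e^{4tW}$. Together with Eq.~(\ref{eq:Y}), this proves proposition (I).

For proposition (II), let $t_0=\ln N/|{\rm Re}\,\lambda_2^W|$. For $t\ge t_0$,
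\begin{equation}
{\rm tr}\,e^{4tW}\le1+N^{-3}\le e^{1/6}.\label{eq:trace}
\end{equation}
By Eq.~(\ref{eq:I}), the numbers $y_k=\ln H(2^kt_0)$ satisfy
\[
y_{k+1}-\tfrac16\le(1-1/K)(y_k-\tfrac16).
\]
Moreover $y_0\le\ln N$, because $e^{tW}$ is a contraction. Hence $y_k\le1/3$ for $k=\lceil\alpha\log_2(6\ln N)\rceil$, and $T=2^kt_0$ obeys Eq.~(\ref{eq:II}). The squared norm of $e^{TW}$ on functions of mean zero is at most $H(T)-1\le e^{1/3}-1<4/9$, as required.

To complete the proof of the main result, let $u$ be a normalized eigenfunction of $S$ for $\lambda_2^S$, and let $u(t)=e^{tW}u$. By Eq.~(\ref{eq:sector}),
\[
|\partial_t\langle u,u(t)\rangle|\le(1+F/4)\sqrt{|\lambda_2^S|\,D(u(t))}.
\]
Since $\int_0^\infty D(u(t))\,dt=1/2$ and $\langle u,u(T)\rangle\le2/3$, we get
\begin{equation}
\tfrac13\le(1+F/4)\sqrt{|\lambda_2^S|\,T/2}.\label{eq:Tlow}
\end{equation}
Equations~(\ref{eq:II}) and (\ref{eq:Tlow}) imply Eq.~(\ref{eq:main}).

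The Suwa-Todo method contains transitions whose reverse is forbidden, so its local affinities can be infinite. For such processes we have the following substitute. \emph{Suppose that $J$ is a sum of constant fluxes along directed cycles of length at most $\ell$. Let $Q$ be the ratio of the largest total exit rate $q_{\max}$ to the smallest nonzero rate. Then}
\begin{equation}
\mathcal R\le(6\ln N)^{C\ell^3\ln(2Q)}.\label{eq:oneway}
\end{equation}
Here and in the proof, $C$ denotes absolute constants. The hypothesis holds for every irreducible sum of $\pi$-preserving updates of blocks with at most $\ell$ states.

To prove this, note that $\Pi=1+W/q_{\max}$ is a stochastic matrix, and put $U=(1-\Pi/100)^{-1}$. In the proof of proposition (I), replace $h$ by $Ue^{\tau W}p_t$. Then $h\ge\Pi h/100$, so $\pi_yh_y\ge\pi_xh_x/(100Q)$ whenever $J_{xy}>0$. For such a pair we also have $\pi_x\le Q\pi_y$, and a path of at most $\ell-1$ steps leads from $y$ back to $x$. It follows that $h_y\le e^\Lambda h_x$ with $\Lambda=\ell\ln(100Q)$, that is,
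\begin{equation}
\omega\ge-\Lambda-\eta,\qquad\eta=\tfrac12\ln(r_x/r_y).\label{eq:harnack}
\end{equation}

We show that Eq.~(\ref{eq:lemma}) holds under this constraint with $K=C\ell^2\Lambda$. On a cycle of flux $j$, let $c=\min r$, $\theta=1-c/s$, and $\zeta=e^\xi-1+2\theta$. Since $\sum_i\omega_i=0$,
\[
\sum_is_i(\omega_ie^{\xi_i}+e^{\omega_i}-1)=\sum_is_i[\varphi(\omega_i)+\omega_i\zeta_i].
\]
The Legendre transform of $\varphi$ is $\chi(\zeta)=(1+\zeta)\ln(1+\zeta)-\zeta$. It is comparable to $|\zeta|\ln(1+|\zeta|)$ on $\zeta\ge-1$, and $\psi(\xi)=\chi(e^\xi-1)$. Hence $\chi(\zeta)\le C[\psi(\xi)+\theta^2]$.

Now $\varphi(\omega)$ is at least $\omega^2/2$ for $\omega\ge0$ and at least $\frac13\min(\omega^2,|\omega|)$ for $\omega\le0$. If $\zeta\le1/3$, this gives $\varphi(\omega)+\omega\zeta\ge-\zeta^2\ge-C\chi(\zeta)$. If $\zeta>1/3$, Eq.~(\ref{eq:harnack}) and Young's inequality give $\omega\zeta\ge-C\Lambda\chi(\zeta)-\varphi(\eta)$. Also,
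\[
s\varphi(\eta)\le s[\varphi(\eta)+\varphi(-\eta)]=(\sqrt{r_x}-\sqrt{r_y})^2 .
\]
Equation~(\ref{eq:V}) holds for the cycle with $2\ell$ in place of $F$, so Eq.~(\ref{eq:osc}) gives $j\sum_is_i\theta_i^2\le2\ell^2D_\circ(\sqrt r)$. Adding these estimates proves Eq.~(\ref{eq:lemma}) with the stated $K$.

The rest of the argument needs only small changes. We now have $h\ge u$ at $\tau=0$, so $\Phi(0)\ge\Psi(0)$ and Eq.~(\ref{eq:int}) still holds. The trace in Eq.~(\ref{eq:I}) becomes ${\rm tr}(U^2e^{4tW})$, which is at most $(100/99)^2(1+N^{-3})\le e^{1/6}$ for $t\ge t_0$. Equation~(\ref{eq:sector}) holds with $2\ell$ in place of $F$. We thus obtain Eq.~(\ref{eq:main}) with prefactor $\frac32(1+\ell/2)^2$ and $\alpha\le C\ell^2\Lambda$, which implies Eq.~(\ref{eq:oneway}).

We next construct the example for Eq.~(\ref{eq:lower}). It draws on two known ideas. Fractional integration obeys a sector condition although it has no nonzero spectrum~\cite{GK}, and the spectrum of a linear diffusion is determined by its drift matrix~\cite{Hwang,Metafune,Lelievre}. We build a dyadic analog of a fractional derivative and realize it as the drift of coupled magnetizations.

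Let $\delta=F/250$, $\mu=1/(1-\delta)$, $n=2^L$ with $L\ge1$, and $g=\mu^L\le n$. Consider the functions on $[0,1)$ that are constant on dyadic intervals of length $2^{-L}$. Let $E_m$ average over dyadic intervals of length $2^{-m}$. Let $T_m$ be $E_m$ followed by a shift to the right by $2^{-m}$, with zero inserted on the left. Since $g=1+\sum_{m=1}^L\delta\mu^m$, we can write
\begin{align}
A&\equiv g-\sum_{m=1}^L\delta\mu^mT_m\label{eq:A}\\
&=\Big[1+\sum_{m=1}^L\delta\mu^m(1-E_m)\Big]+\sum_{m=1}^L\delta\mu^m(E_m-T_m).\nonumber
\end{align}
The operator $g-A$ has norm at most $g$. It is strictly triangular in the position basis, so $(g-A)^n=0$.

We express $A$ in the orthonormal Haar basis $e_1,\dots,e_n$. A Haar function of level $p$ takes the values $\pm2^{p/2}$ on an interval of length $2^{-p}$, and we assign level $0$ also to $e_1=1$. Let $e_k$ have level $p$. The bracket in Eq.~(\ref{eq:A}) multiplies $e_k$ by $\mu^p$. The function $(E_m-T_m)e_k$ vanishes for $m\le p$. For $m>p$ its $L^1$ norm is at most $4\cdot2^{p/2-m}$, and it is orthogonal to all levels $\ge m$. The sum of $|e_i|$ over levels below $m$ is at most $\frac52\,2^{m/2}$ at every point. The $k$th column of the last sum in Eq.~(\ref{eq:A}) therefore has absolute sum at most
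\[
10\,\delta\sum_{m>p}\mu^m2^{-(m-p)/2}\le25\,\delta\mu^p .
\]
The same bound holds for the $k$th row, since $T_m^*$ is the corresponding left shift. The diagonal entries of this sum are nonnegative, because $\langle e_k,T_me_k\rangle\le\|E_me_k\|^2$. Consequently $A_{kk}\ge\mu^p\ge1$, $A_{11}\le1.1$, and
\begin{equation}
\beta_k\equiv\sum_{i\ne k}(|A_{ik}|+|A_{ki}|)\le50\,\delta\mu^p\le\frac F5A_{kk}.\label{eq:beta}
\end{equation}

Take $n$ groups of $M=2^{3n^2}-1$ Ising spins, with two kinds of moves. Each spin of group $k$ is redrawn uniformly at rate $\rho_k=A_{kk}-\beta_k\ge\frac45A_{kk}$. In addition, for each spin $\sigma$ of group $k$ and each spin $\sigma'$ of a group $i\ne k$, a pair move occurs at rate $\gamma=|A_{ik}|/M$. It replaces $\sigma$ by $\epsilon\sigma'$, where $\epsilon=-{\rm sgn}\,A_{ik}$, and then redraws $\sigma'$. All moves preserve the uniform distribution. By symmetry, the $n$ group magnetizations form an irreducible Markov process with $N=(M+1)^n=2^{3n^3}$ states. This is our process $W$.

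We first check its force. A pair move sends $(\sigma,\sigma')$ to $(\epsilon\sigma',\epsilon\sigma)$ or to $(\epsilon\sigma',-\epsilon\sigma)$ with equal probability. The first map is an involution and gives a symmetric flux. The second runs through the four configurations cyclically, flipping one spin at a time. Combine it with redrawing of each of the two spins at rate $4\gamma/F$. This gives rings with backward rate $2\gamma/F$, forward rate $2\gamma/F+\gamma/2$, and affinity $4\ln(1+F/4)\le F$. A spin of group $k$ uses a total redrawing rate $4\beta_k/F\le\rho_k$ in this way, and the unused part is symmetric. Since $i\ne k$, each ring projects onto a ring of four distinct magnetization states. Thus $W$ has force at most $F$.

We compute the spectrum from the generator on observables, which is $W^*$. Let $c_\sigma$ delete the factor $\sigma$ from a monomial in the spins, giving zero if it is absent, and let $\nu_\sigma=c_\sigma^\dagger c_\sigma$. By its action on $1,\sigma,\sigma',\sigma\sigma'$, a pair move has the generator
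\[
\gamma\,(\epsilon\,c_{\sigma'}^\dagger c_\sigma-\nu_\sigma-\nu_{\sigma'}+\nu_\sigma\nu_{\sigma'}).
\]
Writing $C_k$ and $\nu_k$ for the sums of $c_\sigma$ and $\nu_\sigma$ over group $k$, we obtain
\[
-W^*=\sum_kA_{kk}\nu_k+\frac1M\sum_{i\ne k}\big(A_{ik}C_i^\dagger C_k-|A_{ik}|\nu_i\nu_k\big).
\]
Normalized products of elementary symmetric polynomials form an orthonormal basis $|\nu_1,\dots,\nu_n\rangle$ of the functions of the magnetizations. In this basis $C_k$ lowers $\nu_k$ with amplitude $\sqrt{\nu_k(M-\nu_k+1)}$. The degree $d=\sum_k\nu_k$ is conserved, and $d=0$ corresponds to the constants.

If $d>g$, every eigenvalue of $-W^*$ in that sector has real part at least $4d/5>g/2$. Indeed, redrawing contributes $\sum_k\rho_k\nu_k$, and the pair moves contribute a nonnegative Dirichlet form.

If $1\le d\le g$, we identify the sector with the symmetric tensors of order $d$ over $\mathbb C^n$. Let $\hat A$ be the sum of $A$ acting on each tensor factor. Its off-diagonal entries are $A_{ik}\sqrt{(\nu_i+1)\nu_k}$. Those of $-W^*$ differ from them by factors in $[1-d/M,1]$. Including the diagonal terms $\nu_i\nu_k$, we find
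\[
\|W^*+\hat A\|\le\frac{2d^2}{M}\sum_{i\ne k}|A_{ik}|\le\frac{d^2ng}{M}.
\]
The operator $dg-\hat A$ has norm at most $dg$, and its $dn$th power vanishes. For ${\rm Re}\,\lambda\le g/2$ we have $|dg-\lambda|\ge dg/2$, so the terminating Neumann series gives
\[
\|(\hat A-\lambda)^{-1}\|\le2^{dn+1}/(dg).
\]
The product of the last two bounds is $dn\,2^{dn+1}/M<1$, since $d\le n$. Hence no such $\lambda$ is an eigenvalue of $-W^*$ in this sector.

We conclude that $|{\rm Re}\,\lambda_2^W|\ge g/2$. On the other hand, the magnetization of the first group has Rayleigh quotient $A_{11}$, so $|\lambda_2^S|\le1.1$. Finally,
\[
g\ge n^{\delta/\ln2}\ge(n^3)^{F/520}\ge(\tfrac13\ln N)^{F/520},
\]
and Eq.~(\ref{eq:lower}) follows.

In summary, for each fixed $F>0$, the supremum of $\ln\mathcal R$ over processes with force at most $F$ and at most $N$ states is of order $\ln\ln N$. For a spin system, block updates of bounded affinity can enlarge the gap by at most a polynomial in the number of spins. An exponentially small gap stays exponentially small, so the shift of order unity permitted by the trace cannot be realized in that case. By Eq.~(\ref{eq:main}), an acceleration by a fixed power of $N$ requires a force at least of order $\sqrt{\ln N/\ln\ln N}$.

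The result also supports the use of ${\rm Re}\,\lambda_2^W$ as a measure of convergence at bounded force. By proposition (II), it controls the decay in norm up to a polylogarithmic factor, whatever the conditioning of the eigenvectors. The conductance is at least $|\lambda_2^S|/2=|{\rm Re}\,\lambda_2^W|/(2\mathcal R)$. Thus the polylogarithmic Cheeger inequality that fails for general chains~\cite{MS} holds in this class.

Ichiki and Ohzeki asked for a comparison of the Suwa-Todo method with its own symmetric part. Consider a Potts model with a fixed number of colors and a fixed positive temperature, on $n$ sites of bounded degree, with each site updated at unit rate. Then $\ell$ is bounded and $Q=O(n)$. Whenever the process is irreducible, Eq.~(\ref{eq:oneway}) gives $\mathcal R\le\exp[O(\ln^2n)]$, which excludes an exponential gain from the violation of DBC. Sequential sweeps are not covered by this argument.

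Positivity of the rates is essential to the upper bound. By Eq.~(\ref{eq:beta}) and the Cauchy-Schwarz inequality, the matrix $-A$ obeys the sector inequality~(\ref{eq:sector}), yet its acceleration factor is a power of its dimension. No argument based on Eq.~(\ref{eq:sector}) alone can therefore give Eq.~(\ref{eq:main}). We also stress that the gain in our example concerns the asymptotic decay rate. By Eq.~(\ref{eq:Tlow}), the time needed to contract all functions of mean zero by the factor $2/3$ remains at least of order $1/|\lambda_2^S|$.

Three questions are left open. The exponents in Eqs.~(\ref{eq:main}) and (\ref{eq:lower}) do not match, and we do not know whether the optimal one vanishes as $F\to0$. We do not know whether the dependence on $Q$ in Eq.~(\ref{eq:oneway}) is necessary. Finally, our example bounds the affinities of its constituent rings only. If every cycle of the network has bounded affinity, Eq.~(\ref{eq:main}) applies, but a bound independent of $N$ is not excluded.

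\end{document}
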